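# A Sharp Trade-off Between Critic Rounds and Search for Long-Horizon LLM Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM agent that takes $T$ turns of $L$ tokens has two horizons. We determine which of them governs the number of successive critics that training must fit. We allow every algorithm whose critics, targets and policies are built from a bounded number of calls to the environment and to earlier critics, and we grant each critic a small relative error at every history. With $k$ rounds of fitting, the necessary and sufficient number of calls is $L^{T/k+O(1)}$ for long turns. A polynomial search budget therefore requires $\Theta(T)$ rounds, whereas one round suffices in a deterministic environment. The lower bound rests on a switching lemma for tasks in which lucky observations imitate good turns.

## 1 Introduction

Training an agent from a terminal reward is an iterative process. One fits a critic, improves the policy with it, and fits again. Data and hardware can make each fit more accurate, but the fits must still take place one after another. This raises a question about scale: how far back through an interaction can one round of fitting carry the information needed to act well?

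Two lines of work suggest different answers. **Turn-level methods**, including Multiscale Policy Optimization (MPO) of Ren et al. (2026), propagate credit once per interaction. Ren et al. support this choice by comparing improvement bounds for turn and token surrogates. Such a comparison leaves open whether the turn is the right unit for other algorithms. **Horizon-reduction methods** aim for a much coarser unit. In deterministic environments, one soft critic determines the optimal regularized policy (Zhou et al., 2025), and divide-and-conquer backups need only logarithmic depth (Park et al., 2025).

**Counting rounds and search together.** Search can substitute for training, so the two must be measured jointly. We call a *round* the fitting of a table of expectations. Each target is produced by an arbitrary program that makes $q$ calls to the simulator, the reward or earlier tables. The deployed policy may also make $q$ calls per turn. We impose no update rule, monotonicity or symmetry, and the tables may be exponentially large.

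**The turn as the unit of training.** We show that one round can resolve about $\log q/\log L$ turns, and no more. The reason is that the agent chooses among $2^L$ turns. About $L$ observations are needed to tell the best turn from the luckiest one, and this factor compounds over all the turns that a round tries to resolve.

The paper makes three contributions:

- We prove that $k$ rounds need a search budget of $L^{T/k+O(1)}$ and that this budget suffices. Below the lower bound, every algorithm earns almost nothing on some task that can be solved with certainty.
- We identify when tokens also count. If critics have only additive accuracy, the budget must be exponential in $TL/(k+1)$, even without randomness in the environment.
- For tasks whose optimal policy lies within KL distance $K$ of the initial policy, we show that the optimal number of rounds is $\min\{T,K\}$, up to logarithmic factors at fixed accuracy.

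## 2 Related Work

### 2.1 Credit assignment and value learning

Several recent estimators assign credit to segments or turns (Gong et al., 2026; Zhang et al., 2026; Chen et al., 2026; Ren et al., 2026). The analyses in this line concern a single update.

Park et al. (2025) and Jeon and Lee (2026) reduce bootstrap depth by divide and conquer. Chowdhury et al. (2026) show that the transitive backup fails under stochastic dynamics. In our model, no repair of that backup keeps logarithmic depth at polynomial cost.

Goldberg and Chen (2018) approximate optimal stopping with a horizon-independent number of nested conditional expectations. Our result rules out the analogue for general tasks in our model.

### 2.2 Lower bounds and round hierarchies

Johnson et al. (2023) prove iteration lower bounds for policy mirror descent and for related methods that move toward the greedy action. Kearns et al. (2002) analyze search without training. Papadimitriou and Tsitsiklis (1987) show that stochastic planning is P-complete, which is conditional evidence that it is sequential. Our bounds are unconditional within an oracle model and apply to approximate solutions.

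The closest earlier results concern interactive proofs, since a task with uniform observations is a public-coin game with the agent as prover. Our upper bound adapts the round reduction of Babai and Moran (1988), using shared simulator seeds as in Ng and Jordan (2000). Aiello, Goldwasser and Håstad (1990) show that, relative to an oracle, $f$ rounds of interaction cannot be replaced by $o(f)$ rounds. Our linear bound at polynomial budgets is the counterpart of their theorem. What we add is the formulation for critic-based training, a hard task for producing a policy, and the matching exponent $T/k$.

The lower bound follows the switching method of Håstad (1986), with an encoding argument in the style of Razborov (1995) and projections as in Rossman, Servedio and Tan (2015). Reducing approximate counting to existential queries goes back to Stockmeyer (1983). We do it with the exponential clocks of Cohen (1997).

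## 3 Agentic RL with Rounds of Critic Fitting

### 3.1 Tasks with Terminal Reward

An interaction starts from the empty history, which has depth zero. At a history $h$ of depth less than $T$, the agent writes a turn $a\in\{0,1\}^L$ one token at a time. The environment replies with
$$
o=\mathrm{Sim}(h,a,\omega)\in\{0,1\}^L,
$$
where $\omega$ is a fresh uniform seed in $[0,1]$. The next history is $hao$. At depth $T$ the agent receives $R(h)\in[0,1]$.

We write $\mathcal J(\pi)$ for the expected reward, $\mathcal J^*$ for its maximum, and $V^*,Q^*$ for the optimal values. There are at most $4^{TL}$ pairs $(h,x)$ of a nonterminal history and a partial or complete turn.

Throughout, $0<\varepsilon<1/2$, $B=TL/\varepsilon$, and $\log$ has base two.

### 3.2 Critics as Tables of Expectations

A *$q$-call program* is a randomized algorithm with unlimited computation that makes at most $q\ge1$ adaptive calls. A call evaluates $\mathrm{Sim}$ or $R$ at arguments of the program's choice, or reads one entry of a table that has already been fitted.

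Fix an integer $n\ge 2B$, which measures the size and precision of the critics. A *$k$-round scheme with budget $q$* works as follows.

1. It draws a random seed that all its programs share.
2. In each of $k\ge1$ rounds, it fits a table with at most $2^n$ entries. Each entry is specified by a $q$-call program $f$ with bounded nonnegative output. The fitted value $\widetilde U$ may be any number satisfying
$$
e^{-1/n}\,\mathbb E f\le\widetilde U\le e^{1/n}\,\mathbb E f. \tag{1}
$$
The expectation is over the program's private coins.
3. It deploys a policy that produces each turn with a $q$-call program.

The scheme *succeeds* if its expected return is at least $\mathcal J^*-\varepsilon$ on every task, however the fitted values are chosen subject to (1). Let $q^*(k)$ be the least budget of a successful $k$-round scheme.

This definition covers the usual components of training.

- A Monte Carlo critic is the expectation of a program that rolls out the current policy.
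- An updated policy can be stored in a table, and a signed quantity can be stored in two entries. Thus a tabular, infinite-data gradient step of PPO or MPO takes a constant number of rounds, up to the error in (1).
- Exponentiated targets give soft values, and they approximate a maximum over any finite set of candidates arbitrarily well.
- Entries may be indexed by tuples of histories, as in divide-and-conquer methods.
- Programs may run tree search during both training and deployment.

Some error must be allowed in (1), because a single exact real number could encode an entire table of binary rewards.

## 4 Round Complexity Across Turns and Tokens

We first state the trade-off and then examine the roles of critic accuracy and of the initial policy. Section 5 presents the two constructions, and Appendix A contains all proofs.

### 4.1 The Turn-Level Trade-off

**Theorem 1 (Rounds against search).** *Let $1\le k\le T$ and $c=\lceil T/k\rceil$.*

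*(a) Some $k$-round scheme succeeds with budget*
$$
q=3\left\lceil 150\,T^5L/\varepsilon^3\right\rceil^{c}.
$$
*On tasks with deterministic observations, one round and budget $\max\{T+1,2L\}$ suffice.*

*(b) Suppose that*
$$
9n^4q\le\min\left\{\Big(\frac{L}{24\log B}\Big)^{c-1},\ 2^{L/16}\right\}. \tag{2}
$$
*For every $k$-round scheme with budget $q$, there are a task with $\mathcal J^*=1$ and fitted values satisfying (1) on which the expected return is at most $\varepsilon$. The task has binary rewards and a known simulator.*

The critic errors used in part (b) are benign. Outside an event of small probability, each entry is its exact expectation times an independent noise factor whose law does not depend on the task.

**Corollary 1 (The exponent and the number of rounds).** *Let $n\le L^A$ for a constant $A$.*

*(i) For fixed $T\ge k$ and $\varepsilon$, and all large $L$,*
$$
\boxed{\,L^{T/k-4A-2}\le q^*(k)\le L^{T/k+1}.\,}
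$$

*(ii) Let $T$ and $\varepsilon$ vary with $L$, subject to $n\ge2B$. There is a constant $C$ such that, for large $L$ and $L^C\le q\le2^{L/20}$, the least number of rounds of a successful scheme is*
$$
\Theta\!\left(1+\frac{T\log L}{\log q}\right).
$$
*The constants depend only on $A$.*

Both statements follow by substituting into Theorem 1 and taking logarithms. In particular, every sufficiently large polynomial budget needs $\Theta(T)$ rounds. Halving the number of rounds squares the required budget, up to a fixed polynomial factor.

### 4.2 Additional Cost of Additive Critics

A relative guarantee preserves the very small probabilities that point to a good turn. An additive guarantee loses them.

**Proposition 1 (Additive accuracy restores the token horizon).** *Restrict the outputs of the target programs to $[0,1]$, and replace (1) by $|\widetilde U-\mathbb Ef|\le1/n$. If*
$$
2n^3q\le2^{TL/(k+1)},
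$$
*then every $k$-round scheme has expected return at most $\varepsilon$, for some admissible fitted values, on some deterministic task with $\mathcal J^*=1$.*

With polynomial $n$ and $q$, such critics need $\Omega(TL/\log B)$ rounds.

### 4.3 Tasks Near the Initial Policy

Let $\pi_0$ be the uniform policy. A task is *within distance $K$* if some optimal policy $\pi^*$ has $D_{\mathrm{KL}}(P_{\pi^*}\Vert P_{\pi_0})\le K$, where $P_\pi$ is the trajectory law. Let $k^*$ be the least number of rounds of a scheme that succeeds on all such tasks.

**Theorem 2 (Rounds under a KL bound).** *For every $A\ge7$ there is a constant $C$ with the following property. If $K\ge1$, $L\ge C\log B$, and both $q$ and $n$ lie in $[B^7,B^A]$, then*
$$
\frac{\min\{T,\ K/(C\log B)\}-1}{C\log B}\ \le\ k^*\ \le\ \min\left\{T,\ \left\lceil\frac{4K}{\varepsilon^2}\right\rceil\right\}.
$$

The second upper bound is attained by reweighting each token with an ordinary critic. At fixed accuracy, token-level reweighting is therefore nearly optimal when $K\le T$, and turn-level backups are nearly optimal when $K\ge T$.

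> **Takeaway.** With relatively accurate critics and polynomial search, a long turn costs no extra rounds. In the worst case, stochastic observations cost a constant fraction of a round each, whatever the algorithm.

## 5 Multiscale Constructions

### 5.1 Backing Up Several Turns at Once

The scheme for Theorem 1(a) freezes the environment's randomness and then treats a plan for several turns as one action. Set
$$
w=\lceil150T^5L/\varepsilon^3\rceil,\qquad
\zeta=\frac{\varepsilon}{4T^2L},\qquad
\lambda=\frac{Lw^c+1}{\zeta}.
$$
Draw shared seeds $\omega_1,\dots,\omega_w$. In the *sampled task*, each observation is $\mathrm{Sim}(h,a,\omega_I)$ for a fresh uniform $I\in[w]$.

Let $e_j=\max\{T-jc,0\}$. Table $j$ has an entry for every history $h$ of depth $t\in[e_j,e_{j-1})$ and every partial or complete turn $x$.

A *plan* $\sigma$ for $(h,x)$ assigns a turn to each sequence of fewer than $e_{j-1}-t$ seed indices. The turn assigned to the empty sequence must extend $x$. Following the plan along all index sequences of length $e_{j-1}-t$ leads to histories $h'$ of depth $e_{j-1}$. The score $F(\sigma)$ is the average of $R(h')$ if $j=1$, and of $u(h',\emptyset)$ otherwise. The round fits
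$$
U(h,x)=\mathbb E_{\sigma\ \mathrm{uniform}}\,e^{\lambda F(\sigma)},
$$
and $u(h,x)$ is $\lambda^{-1}\ln\widetilde U(h,x)$ clipped to $[0,1]$.

The deployed policy appends the token $b$ that maximizes $u(h,xb)$.

### 5.2 Hiding Credit Behind Lucky Observations

In the hard task, observations are uniform on a set $[m]$ of $m$ strings. Draw the following independent hidden bits:

- a *mark* $\mu(h,a)\sim\mathrm{Bernoulli}(\beta)$ for each nonterminal history and turn;
- a *spark* $\xi(h)\sim\mathrm{Bernoulli}(\eta)$ for each nonempty history.

Define the *activity* of a history by
$$
y(\emptyset)=1,\qquad y(hao)=\xi(hao)\vee\big(y(h)\wedge\mu(h,a)\big). \tag{3}
$$
The reward is the activity at depth $T$. Unreachable histories have reward zero.

A marked turn keeps the agent on course, and a spark rescues it by luck. When $\beta\ll\eta^r$, a turn that looks good on $r$ observations is much more likely to be lucky than marked.

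### 5.3 Removing One Round

Fix depths $d$ and $d+\ell$, with $\ell\ge1$. Call the histories at these depths *roots* and *leaves*. Let $\rho$ consist of the marks at depths $d,\dots,d+\ell-1$ and the sparks at depths $d+1,\dots,d+\ell$.

Treat the root activities as variables $z_u$. Given $\rho$, Eq. (3) determines the activity of a leaf from the path that joins it to its root $u$:

- It is the constant $1$ if some spark on the path is followed only by marked turns.
- It is $z_u$ if the path has no spark and all its turns are marked. We then call the leaf *free*.
- It is the constant $0$ otherwise.

A *term* is a conjunction of leaf activities and their negations. A *list* is a finite sequence of terms. Its output is the index of the first satisfied term, or "none".

**Lemma 1 (Switching across $\ell$ turns).** *Let $\beta\le1/2$, and let $r,s\ge1$ be integers. Fix a list whose terms have at most $W<(r+1)^\ell$ literals. Except with probability*
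$$
\left(16\,\ell\,W\beta\,\Big(\frac{m+1}{\eta}\Big)^{r}\right)^{s}
$$
*over $\rho$, the output of the list is computed by a decision tree in $z$ of depth less than $s$.*

We will realize each fitted value as a function of a few lists. The lemma then shows that, viewed from $\ell$ turns earlier, the value reveals no more than a few direct queries would.

> **Takeaway.** Examining about $L$ observations per turn is enough to optimize several turns in one round. With substantially fewer, luck is the likelier explanation of what a program sees.

## 6 Conclusion

The choice of Ren et al. (2026) to anchor optimization at turns reflects a limit on all algorithms in our model. Relatively accurate critics can absorb the tokens of a turn, but absorbing $c$ turns in one round costs $L^{c+O(1)}$ calls.

These are worst-case results for idealized critics. The idealization strengthens the lower bounds, but the upper bounds are not sample-complexity guarantees. We have not determined the additive constant in the exponent, the sharp dependence of the base on $T$, or the trade-off for budgets above $2^{L/16}$.

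## A Proofs of the Round-Complexity Guarantees

### A.1 The Upper Bound

*Proof of Theorem 1(a).* Scoring a plan takes at most $2w^c$ simulator calls and $w^c$ reads. Decoding a turn takes $2L$ reads. Each table has at most $4^{TL}\le2^n$ entries. The scheme of Section 5.1 therefore respects the stated budget.

We first compare the sampled task with the true one. Let $\gamma=\varepsilon/(8T^2)$. For fixed $(h,a)$, the numbers $V^*(h\,a\,\mathrm{Sim}(h,a,\omega_i))$ are independent, lie in $[0,1]$, and have mean $Q^*(h,a)$. By Hoeffding's inequality, their average is within $\gamma$ of this mean for all $(h,a)$, except with probability
$$
2\cdot4^{TL}e^{-2w\gamma^2}\le2e^{-3B}\le\varepsilon/4 .
$$
Let $\overline V,\overline Q$ be the optimal values of the sampled task. Outside the exceptional event, backward induction gives $|\overline Q-Q^*|\le T\gamma$.

Next we bound the error of the tables. The mean of $e^{\lambda F}$ over $N$ plans lies between $e^{\lambda\max F}/N$ and $e^{\lambda\max F}$. Since $N\le2^{Lw^c}$, condition (1) gives
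$$
\big|u(h,x)-\max_\sigma F(\sigma)\big|\le\zeta .
$$
If the endpoints of a plan were scored by $\overline V$, this maximum would equal the maximum of $\overline Q(h,a)$ over turns $a$ extending $x$. Induction over the tables therefore yields
$$
\Big|u(h,x)-\max_{a\text{ extends }x}\overline Q(h,a)\Big|\le T\zeta .
$$

Each greedy token lowers this maximum by at most $2T\zeta$. The decoded turn $a$ thus satisfies
$$
Q^*(h,a)\ge V^*(h)-2T\gamma-2TL\zeta .
$$
Summing over the $T$ turns and adding the exceptional probability bounds the expected loss by $\varepsilon/4+\varepsilon/2+\varepsilon/4$.

For deterministic observations, take $w=1$, $c=T$ and $\lambda=(TL+1)/\zeta$. The sampled task is then the true task. There are at most $2^{TL}$ plans, and scoring one takes at most $T+1$ calls. The same argument applies. ∎

### A.2 The Switching Lemma

*Proof of Lemma 1.* We define a decision tree for the list. We then map each $\rho$ for which this tree is deep to a much more likely configuration, from which $\rho$ can be recovered with little advice.

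**The tree.** Given $\rho$ and a partial assignment $\alpha$ to $z$, call a term *alive* if some extension of $\alpha$ satisfies it. Start from the empty assignment and consider the first alive term.

- If there is no such term, output "none".
- If the term has no free leaf under an unassigned root, it is satisfied. Output its index.
- Otherwise, query all unassigned roots of its free leaves in a fixed order, and repeat.

Suppose this tree has depth at least $s$. Choose a path of at least $s$ queries by a fixed rule, and keep its first $s$ queries. They fall into phases $1,\dots,p$, of which only the last may be incomplete. Let $C_i$ be the term of phase $i$, and let $\alpha_i$ be the assignment at the start of that phase.

**One cut per query.** Let $u$ be a root queried in phase $i$, and let $A$ be the nonempty set of free leaves of $C_i$ under $u$. Since $C_i$ is alive, its literals on $A$ all have the same sign.

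Consider the union of the paths from $u$ to $A$. For a pair $(h,a)$ in this union, let $O(h,a)$ be the set of observations $o$ for which $hao$ is also in it. If every such set had at least $r+1$ elements, then $|A|\ge(r+1)^\ell>W$. We can therefore choose a pair with $|O(h,a)|\le r$.

The *cut* at this pair sets $\mu(h,a)$ to $0$. If the literals on $A$ are positive, it also sets $\xi(hao)$ to $1$ for every $o\in O(h,a)$. These bits lie on paths to free leaves, so the mark was $1$ and the sparks were $0$.

The cut affects only leaves below $(h,a)$, and it has two further properties.

1. *Constant leaves keep their values.* Before the cut, the path from $u$ through $(h,a)$ is marked and has no spark. A constant $1$ below the pair is therefore due to a spark at or below some child $hao$, followed only by marked turns. The cut preserves this spark and these marks. A constant $0$ below the pair has a last unmarked turn further down, with no spark after it. On the path to that leaf, the cut changes only bits above that turn.

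2. *Each leaf of $A$ below the pair becomes the constant that $C_i$ requires.* Its path passes through some $hao$ with $o\in O(h,a)$, and below that child it is marked and has no spark. After the cut, the leaf equals $\xi(hao)$.

The $s$ cuts lie under distinct roots. No phase after $i$ queries a root under which $C_i$ has a free leaf. Properties 1 and 2 thus imply:
$$
\text{after any subset of the cuts of phases }i,\dots,p,\text{ the term }C_i\text{ is alive under }\alpha_i. \tag{4}
$$

Let $\rho'$ be the result of applying all $s$ cuts. Each cut removes one mark and adds at most $r$ sparks, so
$$
\Pr(\rho)\le\left(2\beta\eta^{-r}\right)^s\Pr(\rho'). \tag{5}
$$

**Recovering $\rho$.** A decoder starts with $\rho'$ and the empty assignment. It maintains the invariant that its assignment is $\alpha_i$ for some $i$ and that all cuts of earlier phases have been undone. It stops once it has undone $s$ cuts.

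At each step, it finds the first term $C$ that is alive under its current configuration and $\alpha_i$. By (4), this term exists and comes no later than $C_i$. One advice bit says which of two cases holds.

*Case 1: some leaf of $C$ lies below a remaining cut.* The advice names that literal of $C$, the depth of the cut, the set of sparks it added, and the answer given at its root on the chosen path. There are at most $W\cdot\ell\cdot(m+1)^r\cdot2$ possibilities. The decoder undoes the cut and stores the answer. The invariant is preserved whichever phase the cut belongs to.

*Case 2: no leaf of $C$ lies below a remaining cut.* Every leaf of $C$ then has the same status as under $\rho$, so $C$ is alive under $(\rho,\alpha_i)$. Since $C_i$ is the first such term, $C=C_i$. Each cut of phase $i$ lies above a leaf of $C_i$, so all of them have been undone. As the decoder has not stopped, $i<p$. The decoder reads the roots of phase $i$ from $C$ and uses their stored answers to form $\alpha_{i+1}$.

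Case 1 occurs $s$ times and Case 2 fewer than $s$ times. Hence $\rho$ is determined by $\rho'$ and one of at most
$$
4^s\big(2\ell W(m+1)^r\big)^s
$$
advice strings. Summing (5) over all $\rho$ with a deep tree gives the stated bound. ∎

### A.3 The Lower Bound

*Proof of Theorem 1(b).*

**Parameters.** Put
$$
\ell=c-1,\qquad \Lambda=\frac{L}{24\log B},\qquad M=9n^3,\qquad W=qMn .
$$
Condition (2) says that $W\le\min\{\Lambda^\ell,2^{L/16}\}$. Since $W>1$, we have $\ell\ge1$ and $\Lambda>1$. Thus $B<2^{L/24}$, and since $B\ge2L$, also $L>200$. Note that $k\ell\le T-1$.

Draw the task of Section 5.2 with
$$
\beta=2^{-L/2},\qquad \eta=\frac{\varepsilon}{8T},\qquad m=\lceil6B/\eta\rceil .
$$
Its simulator is a fixed function of the seed. We have $1/\eta\le B/25$ and $m+1\le B^2\le2^L$.

Let $r=\lfloor\Lambda\rfloor$. Then $W<(r+1)^\ell$ and
$$
\Big(\frac{m+1}{\eta}\Big)^r\le B^{3r}\le2^{L/8},\qquad
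16\ell W\le2^{4+L/24+L/16}\le2^{L/8}.
$$
With $s=n$, the failure probability in Lemma 1 is therefore at most $2^{-Ln/4}$.

**The first turn decides the return.** The probability that some history has no marked turn is at most $4^{TL}\exp(-2^{L/2})\le\varepsilon/8$. Otherwise, always choosing a marked turn gives $\mathcal J^*=1$.

By the Chernoff bound, the probability that some pair $(h,a)$ has more than $2\eta m$ sparks among its children is at most
$$
4^{TL}e^{-\eta m/3}\le e^{-B}\le\varepsilon/8 .
$$
Suppose no pair does. After an unmarked first turn, a positive reward requires meeting a spark. Under any policy, this has probability at most $2\eta T=\varepsilon/4$.

It remains to show that the scheme rarely finds a marked first turn.

**Constructing the fitted values.** Let $d_j=T-j\ell$. Let $\mathcal G_j$ consist of the scheme's shared seed, the marks at depths at least $d_j$, the sparks at depths greater than $d_j$, and the clocks of rounds $1,\dots,j$ introduced below.

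The construction will ensure that, given $\mathcal G_j$, every reward and every entry of the first $j$ tables is a function of the activities at depth $d_j$. Represent each such function by a decision tree of minimum depth. Let $E_j$ be the event that all these trees have depth at most $Mn$. This event is determined by $\mathcal G_j$. The event $E_0$ always holds, because each reward is a single activity or a constant.

Consider an entry of table $j+1$ with program $f$. Fix the program's coins, and answer its reward and table calls with the trees above. Its simulator calls involve no hidden bits. The program thereby becomes a decision tree in the activities at depth $d_j$, with nonnegative outputs. Averaging over the coins gives
$$
U:=\mathbb Ef=\sum_C\theta_C\,\mathbf 1\{C\text{ is satisfied}\},\qquad\theta_C\ge0 .
$$
The sum is over finitely many terms, and its coefficients are determined by $\mathcal G_j$. On $E_j$, each term has at most $qMn=W$ literals.

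For each $C$ with $\theta_C>0$ and each $i\le M$, draw a *clock* $X_{C,i}$, equal to a fresh unit exponential divided by $\theta_C$. Define
$$
Y_i=\min\{X_{C,i}:C\text{ is satisfied}\},\qquad
\widetilde U=\frac{M}{Y_1+\dots+Y_M}.
$$
If none of these terms is satisfied, then $U=0$ and we set $\widetilde U=0$. Substituting Eq. (3) makes $\widetilde U$ a function of the activities at depth $d_{j+1}$, given $\mathcal G_{j+1}$, as required.

**The fitted values are accurate.** Condition on the hidden bits, the seed and the earlier rounds. If $U>0$, the $Y_i$ are independent exponentials of rate $U$. Hence $U/\widetilde U=\Gamma/M$, where $\Gamma$ is a sum of $M$ unit exponentials. For $0<\delta\le1$, the Chernoff bound gives
$$
\Pr\big(|\ln(\Gamma/M)|>\delta\big)\le2e^{-M\delta^2/3}.
$$
Taking $\delta=1/n$ shows that all entries satisfy (1), except with probability $2k2^ne^{-3n}\le\varepsilon/8$. On that exceptional event, we supply exact tables instead and bound the return by one. In the rest of the proof, the events $E_j$ and the first turn refer to the tables built from clocks.

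**The fitted values are shallow.** Fix an entry of table $j+1$ and an index $i$, and sort the terms by $X_{C,i}$. The output of this list determines $Y_i$. The list depends only on $\mathcal G_j$ and the new clocks, so it is independent of the layer $\rho$ between depths $d_{j+1}$ and $d_j$.

On $E_j$, Lemma 1 applies to each of the at most $M2^n$ lists of this round. If all of them have trees of depth less than $n$, every new entry has a tree of depth at most $Mn$ in the activities at depth $d_{j+1}$. The older trees do not become deeper, because each of their variables becomes a constant or a single new variable. Thus $E_{j+1}$ holds. A union bound gives
$$
\Pr(E_k\text{ fails})\le kM2^n\,2^{-Ln/4}\le\varepsilon/8 .
$$

**The deployed policy.** Since $d_k\ge1$, the marks $\mu(\emptyset,a)$ are independent of $\mathcal G_k$. Condition on $\mathcal G_k$, on all the other hidden bits, and on the policy's coins. Each activity at depth $d_k$ now depends on at most one of the marks $\mu(\emptyset,a)$.

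On $E_k$, the first turn is therefore the output of a decision tree that inspects at most $W$ of these independent marks. If the output is marked, then either an inspected mark equals one or an uninspected turn was guessed correctly. This has probability at most
$$
(W+1)\beta\le2^{-L/4}\le\varepsilon/8 .
$$

There are four exceptional events: too many sparks, an inaccurate entry, the failure of $E_k$, and a marked first turn. The expected return is thus at most $4(\varepsilon/8)+\varepsilon/4=3\varepsilon/4$.

Finally, $\mathcal J^*=1$ with probability at least $15/16$. Conditional on this event, the expected return is still at most $\varepsilon$. Some realization of the hidden bits therefore gives the required task. ∎

### A.4 Additive Critics

*Proof of Proposition 1.* Use constant observations, and reward one uniformly random sequence of $TL$ tokens. Fit each entry by the mean of $M=2n^3$ independent runs of its program.

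The hypothesis implies $k\le TL\le n$. By Hoeffding's inequality, all entries are accurate except with probability $2k2^ne^{-4n}\le\varepsilon/2$. On that exceptional event, supply exact tables instead.

Fix all coins. By induction, an empirical entry of table $j$ can be computed with at most $(qM)^j$ reward calls. The whole deployed trajectory can then be computed with at most $Tq(qM)^k$ reward calls. It equals the rewarded sequence with probability at most
$$
\frac{Tq(qM)^k+1}{2^{TL}}\le\frac{2T}{M}\cdot\frac{(qM)^{k+1}}{2^{TL}}\le\frac\varepsilon2 .
$$
Averaging over the rewarded sequence completes the proof. ∎

### A.5 Tasks Within a KL Budget

*Proof of Theorem 2.* For large $C$, the budget in Theorem 1(a) with $k=T$ is at most $453B^5\le q$. Hence $k^*\le T$.

**Token-level reweighting.** Suppose that $k=\lceil4K/\varepsilon^2\rceil<T$. We use the reward-weighted update of Dayan and Hinton (1997) with a shifted reward, and the standard KL potential argument (see Agarwal et al., 2021).

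Put $\alpha=\varepsilon/2$. For $j=0,\dots,k-1$, fit
$$
U_j(x)=\mathbb E_{\pi_j}[1+\alpha R\mid x]
$$
at every trajectory prefix $x$, and set $\pi_{j+1}(b\mid x)\propto\pi_j(b\mid x)\,\widetilde U_j(xb)$. A rollout of any of these policies takes at most $2kTL+T+1\le q$ calls.

Since $U_j(x)=\sum_b\pi_j(b\mid x)U_j(xb)$, condition (1) gives
$$
\ln\frac{\pi_{j+1}(b\mid x)}{\pi_j(b\mid x)}\ge\ln U_j(xb)-\ln U_j(x)-\frac2n .
$$
Across an observation, the conditional mean of the increment of $\ln U_j$ is nonpositive, by Jensen's inequality. Let $K_j=D_{\mathrm{KL}}(P_{\pi^*}\Vert P_{\pi_j})$. Summing along a trajectory of $\pi^*$ and taking expectations gives
$$
\begin{aligned}
K_j-K_{j+1}
&\ge\mathbb E_{\pi^*}\ln(1+\alpha R)-\ln\big(1+\alpha\mathcal J(\pi_j)\big)-\frac{2TL}{n}\\
&\ge\alpha\big(\mathcal J^*-\mathcal J(\pi_j)\big)-\frac{\alpha^2}{2}-\frac{2TL}{n}.
\end{aligned}
$$
Deploy $\pi_j$ for a uniform $j<k$, chosen with the shared seed. Its expected loss is at most
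$$
\frac{K}{\alpha k}+\frac\alpha2+\frac{2TL}{\alpha n}\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4 .
$$

**The lower bound.** Let
$$
L'=\left\lceil\max\{48\log B,\ 16\log(9B^{5A})\}\right\rceil,\qquad
T'=\min\{T,\lfloor K/L'\rfloor\}.
$$
For large $C$ we have $L'\le C\log B\le L$. We may assume $k^*\le T'$, since otherwise the claimed bound is immediate.

Use the task of Appendix A.3 with parameters $T'$ and $L'$, and pad it with tokens and turns that the reward ignores. Some optimal policy is uniform on all ignored tokens, so the task is within distance $T'L'\ln2\le K$.

The padding does not affect the proof of Theorem 1(b). Each reward is still one activity or a constant, and the return is still decided by the first $L'$ tokens. By the choice of $L'$, condition (2) holds whenever $2^{\lceil T'/k\rceil-1}\ge9B^{5A}$. A successful scheme must therefore have
$$
k>\frac{T'}{1+\log(9B^{5A})},
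$$
which gives the stated bound. ∎
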